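# On Compressing Two-Layer Linear Networks in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a dense linear layer can be compressed in polynomial time when it has a sparse two-layer factorization. The input is a matrix $W\in\mathbb R^{n\times n}$ that is close to a product of two unknown matrices with $s$ nonzero entries in total and bounded path norm. We give an algorithm that approximates $W$ by a three-layer linear network with $O(s^{4/3}\log^2 n)$ weights. Under the planted clique conjecture, we prove that the exponent $4/3$ cannot be lowered.

The lower bound is not tied to an architecture. For $s=n^{3/2+\delta}$, no efficient algorithm finds a model of $o(n^2)$ bits that predicts $Wx$ noticeably better than the zero function. It follows that the best approximation ratio for sparse two-factor factorization with bounded path norm is $n^{1/2\pm o(1)}$, and that a low-rank plus sparse decomposition attains it. The reduction rests on the following fact: to an efficient observer, a suitable sum of sparse rank-one matrices consists almost entirely of Gaussian noise.

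## 1 Introduction and Main Results

Let $W\in\mathbb R^{n\times n}$ be the weight matrix of a trained layer, which maps $x$ to $Wx$. One way to save memory and time is to replace it by a two-layer linear network
$$
M=\sum_{l=1}^r u_lv_l^{\mathsf T} \tag{1}
$$
whose weight vectors $u_l,v_l\in\mathbb R^n$ are sparse. The width $r$ and the supports are free. The *size* and the *path norm* [NTS15] of this network are
$$
\sum_{l}\big(\|u_l\|_0+\|v_l\|_0\big),\qquad \Big(\sum_l\|u_l\|^2\|v_l\|^2\Big)^{1/2}.
$$
For weights with random signs, the path norm is typically close to $\|M\|_F$. We take inputs $x\sim\mathsf N(0,I_n)$, so the prediction error $\mathbb E\|Wx-Mx\|^2$ equals $\|W-M\|_F^2$.

Finding such a network is known as sparse matrix factorization, and several heuristics are used to compress models in this way [LG16, DSG+20, BM25]. We ask what an efficient method can guarantee. *If a network of size $s$ fits $W$, how small a model can be found in polynomial time?* Keeping the largest entries of $W$ gives size $\min(s^2,n^2)$. To our knowledge, it was open whether the exponent $2$ can be lowered in the worst case, and also whether nearly linear size is possible.

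Our lower bound is an analogue of a result of Mondelli and Montanari [MM18]. They observed that a polynomial network enters its data only through a sum of rank-one tensors. If this sum has too many terms to be decomposed efficiently, then efficient learners of the same form do no better than a trivial predictor, however much data they see. We reach a similar conclusion at order two, where the difficulty comes from sparsity. Two features of the resulting statement deserve mention.

- The output may be any efficiently evaluable model. It need not resemble (1) or reveal any of its weights.
- We do not assume that the sum (1) is hard to decompose. The only assumption is the following standard one [Jer92, Kuč95].

**Conjecture 1 (Planted Clique).** *Let $\alpha>0$ and $K=K(N)\le N^{1/2-\alpha}$. Consider the random graph $G(N,1/2)$, and the same graph with a clique added on $K$ uniformly random vertices. For every randomized polynomial-time algorithm and all large $N$, the acceptance probabilities on these two inputs differ by at most $1/2$.*

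**Theorem 1 (Hardness of Compression).** *Assume Conjecture 1 and fix a rational $\delta\in(0,1/2)$. There is an efficiently samplable pair $(W,M)$, where $W$ is an integer matrix and $M$ is a network of the form (1), such that with high probability $M$ has size at most $n^{3/2+\delta}$, path norm at most $2\|W\|_F$, and*
$$
\|W-M\|_F\le 2^{-n^{\delta/10}}\|M\|_F .
$$
*Fix $\varepsilon\in(0,1)$, and consider any randomized polynomial-time algorithm that receives $W$ and returns a predictor $\hat y$ in one of two forms:*

1. *a linear network of any depth with at most $c\,\varepsilon n^2/\log n$ weights, where $c>0$ is an absolute constant;*
2. *an efficiently evaluable model described by at most $\varepsilon n^2/40$ bits.*

*Then, with high probability,*
$$
\mathbb E_x\|Wx-\hat y(x)\|^2>(1-\varepsilon)\,\mathbb E_x\|Wx\|^2. \tag{2}
$$

The matching upper bound is unconditional and holds for every input. Let $\mathrm{OPT}_{s,\kappa}(W)$ be the infimum of $\|W-M\|_F$ over networks (1) of size at most $s$ and path norm at most $\kappa\|W\|_F$.

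**Theorem 2 (Compression Algorithm).** *There is a randomized algorithm that, given $W$, $s$, $\kappa\ge1$ and $\varepsilon\in(0,1)$, runs in expected time polynomial in the input length and $\kappa/\varepsilon$, and returns a linear network $\hat W$ with*
$$
\|W-\hat W\|_F\le \mathrm{OPT}_{s,\kappa}(W)+\varepsilon\|W\|_F. \tag{3}
$$
*The network can be required to have either*

1. *three layers and $O\big(s^{4/3}(\kappa/\varepsilon)^6\log^2n\big)$ weights, or*
2. *two layers and at most $64(\kappa/\varepsilon)^2s\sqrt n$ weights.*

We add three comments.

**Remark 1:** Fix $\varepsilon$ and $\kappa\geq 2$. The two theorems show that the size attainable in polynomial time is $\min(s^{4/3},n^2)$, up to factors $n^{o(1)}$; see Corollary 1. Thus a polynomial saving over the dense matrix is available for $s\le n^{3/2-\delta}$ and unavailable for $s\ge n^{3/2+\delta}$.

**Remark 2:** Examples $(x,Wx)$ can be generated from $W$. Hence (2) also holds for every polynomial-time learning or distillation procedure whose output is that small. Writing $t=\max(t,0)-\max(-t,0)$ turns $M$ into a two-layer ReLU network of twice the size, so the lower bound also covers sparse ReLU teachers.

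**Remark 3:** The hard input is exponentially close to a small network, but is not equal to it. The upper bound needs the path norm to be bounded, and it uses a third layer to reach $s^{4/3}$. For two-layer outputs we determine the optimal ratio as a function of $n$, but not the optimal exponent of $s$.

After discussing earlier work, we fix notation in Section 2. Section 3 shows that a matrix made mostly of Gaussian noise has no small model. Section 4 constructs a sparse network that cannot be told apart from such a matrix. Section 5 combines these two facts, and Section 6 describes the algorithm. The longer proofs are in the appendices.

### 1.1 Related Work

Existing guarantees for sparse factorization mostly restrict the instance. In [NP13, ABGM14], the factors are random and very sparse, and they are recovered. In [DCS+22, LRG23], the supports are prescribed and have a special structure, so that the problem reduces to singular value decompositions. Low-rank plus sparse decompositions are recovered under incoherence in [CSPW11]. The closest worst-case result that we know is [BT19], which gives bicriteria guarantees for dictionary learning under a norm bound. There, only one of the two factors is sparse.

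On the negative side, factorization with prescribed supports is NP-hard [LRG23], and the shortest linear program for a matrix is hard to approximate within some constant factor [BMP08]. Over finite fields, pseudorandom matrices with small circuits follow from learning parity with noise [VZ25, BN25], and they rule out efficient circuit minimization over those fields. The real analogue in [VZ25] uses deep circuits and a new pseudorandomness conjecture. Garg et al. [GJM+22] use pseudorandom generators to design tasks on which efficient learners need large models. Our argument has the same outline, and shows that the phenomenon already occurs for two-layer linear networks on Gaussian inputs. For tensors, [Wei23] proves low-degree hardness of decomposition. It also notes an obstacle that we meet as well: a sum of many rank-one terms can be hard to decompose and yet easy to distinguish from a Gaussian.

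Several of our tools are borrowed. The passage from graphs to Gaussian matrices is due to [MW15, BBH18]. Nagda and Raghavendra [NR25], following [HS24], showed that under Conjecture 1 low-degree polynomials govern even very small distinguishing advantages. Our Lemma 2 is a Gaussian version of their argument. The algorithm combines a relaxation in the style of [dEJL07], entrywise sampling [AM07], and ridge leverage scores [CMM17]. The new ingredients are the exchange of rank-one terms for Gaussian noise (Lemma 3), its iteration over scales, and the rounding that gives the exponent $4/3$ (Lemma 4).

## 2 Preliminaries

### 2.1 Notation and System Model

For a matrix, $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ are the Frobenius, operator and nuclear norms, and $\|\cdot\|_1$ is the sum of the absolute values of the entries. The letters $G,Z,Z'$ denote independent $n\times n$ matrices with i.i.d. standard Gaussian entries. We take $n\ge2$, and "with high probability" means with probability $1-o(1)$ as $n\to\infty$.

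A *linear network* is a directed acyclic graph with $n$ inputs, $n$ outputs and a real weight on each edge. Each non-input node computes the weighted sum of its predecessors. We identify the network with the matrix that it computes. A network with $L$ layers is a product of $L$ matrices, and its weights are their nonzero entries.

An *efficiently evaluable model* is a string $z$, interpreted by a fixed deterministic polynomial-time decoder $(z,x)\mapsto\hat y_z(x)\in\mathbb R^n$. The decoder may be chosen together with the compression algorithm.

A function $f$ with values in $[0,1]$ is an *efficient test* if it is the acceptance probability of a randomized polynomial-time algorithm. We describe our reductions with exact Gaussian and Poisson samples. The compression algorithm only sees the integer rounding of a matrix that contains fresh Gaussian noise of variance at least one. Working with polynomially many bits therefore changes all probabilities by exponentially small amounts.

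### 2.2 Standard Tools

**(T1) Hermite expansion** [O'D14, Ch. 11]. Let $h_\beta$ be the orthonormal Hermite polynomials and let $f=\sum_\beta\hat f_\beta h_\beta$. The operator $P_tf(Y)=\mathbb Ef(tY+\sqrt{1-t^2}Z')$ multiplies $\hat f_\beta$ by $t^{|\beta|}$. For bounded $f$ and fixed $A$,
$$
\mathbb Eh_\beta(A+Z)=\frac{A^\beta}{\sqrt{\beta!}},\qquad \mathbb Ef(A+Z)=\sum_\beta\hat f_\beta\frac{A^\beta}{\sqrt{\beta!}} .
$$

**(T2) Anticoncentration** [CW01]. If $Q\neq0$ is a polynomial of degree at most $D$ in Gaussian variables, then $\mathbb P(|Q|\le\eta\|Q\|_{L^2})\le CD\eta^{1/D}$ for an absolute constant $C$.

**(T3) Sign patterns** [War68, PR93]. A list of $m$ polynomials of degree at most $d$ in $p\le m$ real variables realizes at most $(8edm/p)^p$ sign patterns in $\{-,0,+\}^m$.

**(T4) Matrix Bernstein inequality** [Tro12]. Let $E_i$ be independent centered $n\times n$ matrices with $\|E_i\|_{\rm op}\le R$. Suppose that $\sum_i\mathbb EE_iE_i^{\mathsf T}$ and $\sum_i\mathbb EE_i^{\mathsf T}E_i$ both have operator norm at most $V$. Then
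$$
\mathbb P\Big(\big\|\textstyle\sum_iE_i\big\|_{\rm op}>t\Big)\le2n\exp\Big(-\frac{t^2}{2V+2Rt/3}\Big).
$$

## 3 Lower Bounds on the Error of Small Models

**Definition 1.** A random matrix $W'$ is *mostly Gaussian* if $W'=\sigma G+E$, where $\sigma=\sigma(n)>0$ is deterministic and $\|E\|_F=o(\sigma n)$ with high probability. The matrix $E$ may depend on $G$.

The next statement is information-theoretic. It is proved in Appendix A.

**Theorem 3 (Mostly Gaussian Matrices Have No Small Model).** *Let $W'$ be mostly Gaussian. Fix $\varepsilon\in(0,1)$ and a decoder, and draw $x_1,\dots,x_n\sim\mathsf N(0,I_n)$ independently of everything else. With high probability, both of the following hold.*

1. *Every linear network $\hat W$ with at most $c\,\varepsilon n^2/\log n$ weights satisfies $\|W'-\hat W\|_F^2>(1-\varepsilon)\|W'\|_F^2$.*
2. *Every string $z$ of at most $\varepsilon n^2/40$ bits satisfies*
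$$
\frac1n\sum_{t=1}^n\|W'x_t-\hat y_z(x_t)\|^2>\Big(1-\frac\varepsilon2\Big)\|W'\|_F^2 .
$$

The first claim puts no limit on the magnitude or precision of the weights. The second puts no limit on the architecture.

## 4 Sparse Networks and Planted Clique

We now define the hard distribution. Set
$$
\alpha=\frac\delta{10},\quad q=\lceil n^\alpha\rceil,\quad k=\Big\lceil\frac{\sqrt n}q\Big\rceil,\quad D=\Big\lceil\frac{18}\alpha\Big\rceil,\quad \rho=5nq^8,\quad \sigma_0=q^3 .
$$
A *spike* is a matrix $X=uv^{\mathsf T}$, where $u$ and $v$ are independent and uniform among the vectors in $\{0,\pm1\}^n$ with exactly $k$ nonzero entries. It is a single hidden unit with $2k$ weights. Its law is symmetric, and its entries are uncorrelated with variance $k^2/n^2$.

Let $\mathcal S(\lambda)$ denote the sum of a $\mathrm{Poisson}(\lambda)$ number of independent spikes. Different occurrences of this symbol are independent. A *batch* is
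$$
B=\mathcal S(\rho)+\sum_{j=1}^D jq\cdot\mathcal S(\rho q^{-3}). \tag{4}
$$
Take independent batches $B_0,\dots,B_q$ and put
$$
M=\sum_{i=0}^q2^iB_i,\qquad W=\mathrm{round}(M+\sigma_0Z), \tag{5}
$$
where each entry is rounded to the nearest integer.

**Theorem 4 (A Sparse Network That Looks Mostly Gaussian).**

1. *With high probability, the pair (5) satisfies the bounds on size, path norm and distance stated in Theorem 1.*
2. *Under Conjecture 1, there is a mostly Gaussian integer matrix $W'$ such that $\mathbb Ef(W)-\mathbb Ef(W')\to0$ for every efficient test $f$.*

The proof is in Appendix B, and we outline it here. Consider one spike of amplitude $a$ in Gaussian noise. Under Conjecture 1, the response of an efficient test is, to high accuracy, a polynomial of bounded degree in $a$. For a Poisson sum of spikes, the test therefore senses only finitely many moments of the amplitudes.

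We may thus change the amplitudes in any way that preserves those moments. Gaussian noise behaves like infinitely many spikes of vanishing amplitude, and we move almost all the energy there. The larger spikes in (4) carry little energy, and small changes in their numbers keep the higher moments fixed.

The noise obtained from one batch is at least twice as large as the noise that was needed to hide it. It can therefore hide the next batch, whose amplitudes are doubled. After $q$ doublings, the initial noise $\sigma_0Z$ is negligible.

## 5 Compression and Planted Clique

*Proof of Theorem 1.* Use the pair (5). Suppose that an algorithm violates (2) with probability at least $p_0>0$ for infinitely many $n$. We build a test that runs the algorithm on its input $W$ and rejects if the output exceeds the size limit.

If the output is a linear network $\hat W$, the test accepts when $\|W-\hat W\|_F^2\le(1-\varepsilon)\|W\|_F^2$. This happens with probability at least $p_0$.

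If the output is a string, the test draws $x_1,\dots,x_n$ and accepts when the average squared error is at most $(1-\varepsilon/2)\|W\|_F^2$. Whenever (2) fails, Markov's inequality bounds the rejection probability by $(1-\varepsilon)/(1-\varepsilon/2)\le1-\varepsilon/2$. So the test accepts with probability at least $p_0\varepsilon/2$.

By Theorem 3, either test accepts a mostly Gaussian matrix with probability $o(1)$. This contradicts Theorem 4. ∎

**Corollary 1 (Optimality of Theorem 2).** *Assume Conjecture 1. Fix $\kappa\ge2$, $\varepsilon\in(0,1)$ and rationals $b,\zeta>0$, and let $s=\lceil n^b\rceil$. No polynomial-time algorithm achieves (3) on every input, with probability at least $1/2$, using a linear network with at most $\min(s^{4/3},n^2)\,n^{-\zeta}$ weights. In particular, none achieves size $s\,n^{1/2-\zeta}$ for all $s$.*

*Proof.* Let $\gamma=\min(2b/3,1)$, and assume without loss of generality that $\zeta<\gamma$. Take the instance of Theorem 1 in dimension $n'\asymp n^{\gamma-\zeta/4}$, with $\delta$ so small that $(n')^{3/2+\delta}\le s$, and pad it with zeros. Then $\mathrm{OPT}_{s,\kappa}(W)=o(\|W\|_F)$ with high probability.

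Deleting the extra inputs and outputs of the returned network does not increase its error. What remains has relative error at most $\varepsilon+o(1)$ and $O(n^{2\gamma-\zeta})=o((n')^2/\log n')$ weights, contrary to Theorem 1. The last claim is the case $b=3/2$. ∎

## 6 A Matching Algorithm

Normalize so that $\|W\|_F=1$, and fix a threshold $\theta\ge1$. Call a hidden unit *narrow* if one of its two weight vectors has at most $\theta$ nonzero entries, and *broad* otherwise. The narrow units add up to a sparse matrix $S$. There are few broad units, so they add up to a matrix $L$ of low rank. This suggests the convex program
$$
\begin{aligned}
\text{minimize}\quad&\|W-S-L\|_F\\
\text{subject to}\quad&\begin{pmatrix}K_1&L\\L^{\mathsf T}&H_1\end{pmatrix}\succeq0,\qquad\begin{pmatrix}H_2&L\\L^{\mathsf T}&K_2\end{pmatrix}\succeq0,\qquad\|S\|_1\le\kappa\sqrt{\theta s},\\
&\operatorname{Tr}H_i\le\kappa^2,\qquad\operatorname{Tr}K_i\le s/\theta,\qquad\|K_i\|_1\le s\qquad(i=1,2).
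\end{aligned} \tag{6}
$$

For the two-layer guarantee, we take $\theta=\sqrt n$ and keep the large entries of $S$ and the large singular values of $L$.

For the three-layer guarantee, we take $\theta=s^{1/3}$. The singular vectors of $L$ may then be too dense to store. We use $K_1$ and $K_2$ to find sparse vectors whose spans nearly contain the column and row spaces of $L$. On each side there are about $\theta^2$ such vectors, each with about $\theta^2$ nonzero entries, and a dense middle layer joins the two sides. Each of the three layers, and also $S$, then costs about $\theta^4=s^{4/3}$ weights. Appendix C gives the details.

## A Error of Small Models: Proof of Theorem 3

Both claims use the inequality
$$
\|A-Y\|_F^2\ge\|A\|_F^2-\langle A,Y\rangle^2/\|Y\|_F^2, \tag{7}
$$
where the last term is read as zero if $Y=0$. With high probability, $\|G\|_F=(1+o(1))n$, and hence $\|W'\|_F=(1+o(1))\sigma n$.

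**Linear networks.** Let $p=\lfloor c\,\varepsilon n^2/\log n\rfloor$. A network with at most $p$ edges needs at most $2n+2p$ nodes, so there are $e^{O(p\log n)}$ graphs to consider.

Fix one graph. The entries of $\lambda\hat W$ are polynomials of degree at most $p+1$ in at most $p+1$ variables, namely the weights and the scalar $\lambda$. Apply (T3) to the polynomials $\lambda\hat W_{ij}-g$, where $g$ ranges over $n^{-2}\mathbb Z\cap[-1,1]$. They have $e^{O(p\log n)}$ sign patterns.

Two matrices of unit Frobenius norm with the same pattern differ by at most $n^{-2}$ in each entry, and so by at most $1/n$ in norm. Therefore the set of all normalized matrices $\hat W/\|\hat W\|_F$ has a $(1/n)$-net of $e^{O(p\log n)}$ unit matrices. By a union bound, with high probability,
$$
\sup_{\hat W}\frac{|\langle G,\hat W\rangle|}{\|\hat W\|_F}\le O\big(\sqrt{p\log n}\big)+\frac{\|G\|_F}n\le n\sqrt{\varepsilon/2},
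$$
provided that $c$ is small enough. Now (7) gives
$$
\|W'-\hat W\|_F\ge\|\sigma G-\hat W\|_F-\|E\|_F\ge\big(\sqrt{1-\varepsilon/2}-o(1)\big)\sigma n,
$$
which proves the first claim.

**Short descriptions.** Let $\Xi$ have columns $x_t$, and let $Y_z$ have columns $\hat y_z(x_t)$. With high probability, $\|\Xi\|_{\rm op}\le3\sqrt n$ and $\|G\Xi\|_F^2=(1+o(1))n^3$.

Condition on any $\Xi$ that satisfies the first of these bounds. Each $Y_z$ is then fixed, and $\langle G\Xi,Y_z\rangle/\|Y_z\|_F$ is a centered Gaussian of variance at most $9n$. Put $m=\varepsilon n^2/40$. There are at most $2^{m+1}$ strings. So, except with probability $2^{m+2}e^{-m}=o(1)$, all these Gaussians have square at most $18nm=0.45\,\varepsilon n^3$. By (7),
$$
\|W'\Xi-Y_z\|_F\ge\|\sigma G\Xi-Y_z\|_F-\|E\|_F\|\Xi\|_{\rm op}\ge\big(\sqrt{1-0.45\,\varepsilon}-o(1)\big)\sigma n^{3/2}
$$
for all $z$ simultaneously. Squaring and dividing by $n$ proves the second claim. ∎

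## B Sparse Networks and Planted Clique: Proof of Theorem 4

The three lemmas of this appendix assume Conjecture 1. Implied constants may depend on $\delta$. We first restate the conjecture in terms of one spike in Gaussian noise. Let $\mu=1/\log n$.

**Lemma 1.** *No efficient test $T$ satisfies both $\mathbb ET(Z)\le n^{-2}$ and $\mathbb ET(\mu X+Z)\ge0.9$ for infinitely many $n$.*

*Proof.* Let $g$ be the standard Gaussian density, and let $g_1$ be the density of $\mathsf N(\mu,1)$ conditioned to be at most $(\log n)/2$. Then $g_1/g\le(1+o(1))e^{1/2}<2$, so $g_0=2g-g_1$ is also a density. Both $g_0$ and $g_1$ can be sampled by rejection.

Suppose that $T$ exists. Given a graph on $2n$ vertices, one *trial* proceeds as follows. Order the vertices at random, and form the $n\times n$ adjacency matrix between the first and second halves. Replace each entry $e\in\{0,1\}$ by a sample from $g_e$. Multiply the rows and columns by independent random signs, and run $T$. We perform $n$ trials and accept if any of them accepts.

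Under $G(2n,1/2)$, each trial produces a matrix distributed exactly as $Z$. So we accept with probability at most $1/n$.

Now suppose that a clique of size $2k$ is planted. The number of its vertices in the first half is hypergeometric with mode $k$. Hence each trial splits the clique evenly with probability at least $1/(2k+1)$, and with high probability some trial does.

The index of the first such trial depends only on the clique's position and on the orderings. In that trial, the two supports are independent uniform $k$-sets, and the remaining edges are unbiased. Its matrix is therefore within total variation distance $k^2e^{-\Omega(\log^2n)}=o(1)$ of $\mu X+Z$. So we accept with probability at least $0.9-o(1)$. Since $2k\le(2n)^{1/2-\alpha/2}$ for large $n$, this contradicts Conjecture 1. ∎

Next we show that an efficient test responds to a weak spike as a polynomial of bounded degree would.

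**Lemma 2.** *Let $f$ be an efficient test, let $\varphi(a)=\mathbb Ef(aX+Z)$, and let $\varphi_D$ be the Taylor polynomial of $\varphi$ of degree $D$ at $0$. For every efficiently computable $a=a(n)\in[0,n^{-\alpha}]$ and all large $n$,*
$$
|\varphi(a)-\varphi_D(a)|\le n^{-5}.
$$

*Proof.* Precede $f$ by independent random signed permutations of the rows and the columns. This leaves $\varphi$ unchanged and ensures that $\mathbb Ef(a'X_0+Z)=\varphi(a')$ for every $a'$ and every fixed spike $X_0$.

Let $t=a/\mu$. For large $n$ we have $t\le n^{-\alpha/2}$, and so $t^{D+1}\le n^{-9}$. Define
$$
F(Y)=P_tf(Y)-\sum_{|\beta|\le D}t^{|\beta|}\hat f_\beta h_\beta(Y).
$$
The first term is the mean of a bounded variable that we can sample. The second is the mean of $f(Z')\sum_{|\beta|\le D}t^{|\beta|}h_\beta(Z')h_\beta(Y)$, whose second moment is $n^{O(D)}$ when the entries of $Y$ are at most $n$ in absolute value. Hence, for $Y=Z$ and for $Y=\mu X_0+Z$, polynomially many samples give an estimate $\tilde F$ that is within $n^{-7}$ of $F(Y)$, except with probability $n^{-4}$. Let $T$ accept when $|\tilde F|>2n^{-7}$.

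By (T1), $\mathbb EF(Z)^2\le t^{2D+2}\le n^{-18}$. Markov's inequality gives $\mathbb ET(Z)\le2n^{-4}$.

Now let $\Delta=\varphi(a)-\varphi_D(a)$, and suppose that $|\Delta|>n^{-5}$ for infinitely many $n$. Fix $X_0$. By (T1), $\mathbb EF(\mu X_0+Z)=\Delta$. Moreover,
$$
P_tf(\mu X_0+Z)=P_tf_0(Z),\qquad f_0=f(\,\cdot\,+aX_0).
$$
Since $0\le f_0\le1$, the part of $P_tf_0$ of degree greater than $D$ has $L^2$ norm at most $n^{-9}$. We can therefore write
$$
F(\mu X_0+Z)=Q(Z)+R(Z),\qquad\deg Q\le D,\quad\mathbb ER=0,\quad\|R\|_{L^2}\le n^{-9}.
$$
In particular, $\|Q\|_{L^2}\ge|\mathbb EQ|=|\Delta|>n^{-5}$.

By (T2), $|Q(Z)|\ge n^{-6}$ except with probability $CDn^{-1/D}$. By Markov's inequality, $|R(Z)|\le n^{-7}$ except with probability $n^{-4}$. Thus $\mathbb ET(\mu X_0+Z)=1-o(1)$ uniformly in $X_0$, which contradicts Lemma 1. ∎

We now identify what a batch can be exchanged for. Let $\ell_0,\dots,\ell_D$ be the values at $1$ of the Lagrange basis polynomials for the nodes $(jq)^2$, $0\le j\le D$. The product formula gives
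$$
\ell_0=1-O(q^{-2}),\qquad w_j:=\frac{\ell_j}{(jq)^2}=O(q^{-4})\quad(1\le j\le D).
$$
Define the linear functional
$$
\mathcal L\Phi=\Phi(1)-\Phi(0)-\frac{\ell_0}2\Phi''(0)-\sum_{j=1}^Dw_j\big(\Phi(jq)-\Phi(0)\big).
$$
If $\Phi$ is an even polynomial of degree at most $D$, then
$$
\mathcal L\Phi=0. \tag{8}
$$
Indeed, $(\Phi(\sqrt x)-\Phi(0))/x$ is then a polynomial of degree at most $D$ whose value at $0$ is $\Phi''(0)/2$. Equation (8) is its interpolation formula at $x=1$.

For large $n$ we have $q^{-3}+w_j>0$, so we may define
$$
B'=\sigma_1G+\sum_{j=1}^Djq\cdot\mathcal S\big(\rho(q^{-3}+w_j)\big),\qquad\sigma_1^2=\ell_0\rho\,\frac{k^2}{n^2}. \tag{9}
$$
Since $\rho k^2/n^2\ge5q^6$, we have $\sigma_1\ge2\sigma_0$ for large $n$.

**Lemma 3.** *For every efficient test $f$ and all large $n$,*
$$
\big|\mathbb Ef(\sigma_0Z+B)-\mathbb Ef(\sigma_0Z+B')\big|\le2n^{-3}.
$$

*Proof.* For $\omega\in[0,1]$, let
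$$
B(\omega)=\sqrt\omega\,\sigma_1G+\mathcal S\big((1-\omega)\rho\big)+\sum_{j=1}^Djq\cdot\mathcal S\big(\rho(q^{-3}+\omega w_j)\big).
$$
Then $B(0)$ has the law of $B$, and $B(1)$ has the law of $B'$. The function $g(Y)=\mathbb Ef(Y+\sigma_0Z)$ has bounded derivatives of all orders. Put $\Phi_\omega(a)=\mathbb Eg(B(\omega)+aX)$.

For any bounded function $\psi$,
$$
\frac{d}{d\lambda}\mathbb E\psi(\mathcal S(\lambda))=\mathbb E\big[\psi(\mathcal S(\lambda)+X)-\psi(\mathcal S(\lambda))\big].
$$
Apply this to each Poisson sum, and apply the heat equation to the Gaussian term. This gives
$$
\frac d{d\omega}\mathbb Eg(B(\omega))=\frac{\sigma_1^2}2\,\mathbb E\operatorname{Tr}\nabla^2g(B(\omega))-\rho\big(\Phi_\omega(1)-\Phi_\omega(0)\big)+\rho\sum_{j}w_j\big(\Phi_\omega(jq)-\Phi_\omega(0)\big).
$$
The entries of $X$ are uncorrelated with variance $k^2/n^2$, so $\Phi_\omega''(0)=(k^2/n^2)\,\mathbb E\operatorname{Tr}\nabla^2g(B(\omega))$. By (9), the derivative above equals $-\rho\,\mathcal L\Phi_\omega$. Integrating over $\omega$,
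$$
\mathbb Ef(\sigma_0Z+B)-\mathbb Ef(\sigma_0Z+B')=\rho\,\mathcal L\Phi,\qquad\Phi=\int_0^1\Phi_\omega\,d\omega .
$$

Let $\bar f(Y)=\mathbb Ef(\sigma_0Y+B(\omega))$, with $\omega$ uniform in $[0,1]$. This is an efficient test, and $\Phi(a)=\mathbb E\bar f((a/\sigma_0)X+Z)$. For $a\in\{1,q,2q,\dots,Dq\}$ and large $n$, we have $a/\sigma_0\le D/q^2\le n^{-\alpha}$. By Lemma 2, at each of these points $\Phi$ is within $n^{-5}$ of its Taylor polynomial $\Phi_D$.

The functions $\Phi$ and $\Phi_D$ have the same value and second derivative at $0$. Both are even, because $X$ is symmetric. Hence, by (8),
$$
|\mathcal L\Phi|=|\mathcal L(\Phi-\Phi_D)|\le\Big(1+\sum_j|w_j|\Big)n^{-5}\le2n^{-5}.
$$
The claim follows because $\rho\le n^2$ for large $n$. ∎

*Proof of Theorem 4.* There are three steps. We verify the properties of $M$, exchange the batches one at a time, and check that the result is mostly Gaussian. Write $\Gamma=\sum_{i=0}^q4^i$.

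**First step.** Each of the $(q+1)(D+1)$ Poisson counts in $M$ has mean at least $n$. With high probability, all of them are within a factor $1+o(1)$ of their means. Then $M$ has at most $2(q+1)\rho$ units. Its size is $O(kq\rho)=O(n^{3/2}q^8)$, which is at most $n^{3/2+\delta}$ for large $n$.

Write $M=\sum_la_lX_l$. The squared path norm is
$$
P^2=k^2\sum_la_l^2=(1+o(1))\,k^2\rho\,\Gamma .
$$
Condition on the amplitudes. We have $\|M\|_F^2-P^2=2\sum_{l<l'}a_la_{l'}\langle X_l,X_{l'}\rangle$. The terms of this sum are centered and uncorrelated, and $\mathbb E\langle X_l,X_{l'}\rangle^2=k^4/n^2$. Its variance is therefore at most $2P^4/n^2$, and $\|M\|_F=(1+o(1))P$ with high probability.

Finally, $k^2\rho\ge5\sigma_0^2n^2$ and $\Gamma\ge4^q$. With high probability, then,
$$
\|W-M\|_F\le\sigma_0\|Z\|_F+n/2\le2\sigma_0n\le2^{-q}\|M\|_F .
$$
This also gives $P\le2\|W\|_F$, and proves the first claim.

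**Second step.** Let $B'_0,\dots,B'_q$ be independent copies of (9). For $0\le i\le q+1$, define
$$
V_i=\sigma_0Z+\sum_{j<i}2^jB'_j+\sum_{j\ge i}2^jB_j .
$$
Then $W=\mathrm{round}(V_0)$, and we set $W'=\mathrm{round}(V_{q+1})$.

The terms common to $V_i$ and $V_{i+1}$ include an independent Gaussian matrix whose entries have standard deviation at least $2^i\sigma_0$. For $i=0$, this matrix is $\sigma_0Z$. For $i\ge1$, it comes from $2^{i-1}B'_{i-1}$, because $\sigma_1\ge2\sigma_0$. Splitting off exactly that much noise gives
$$
V_i\overset{d}=2^i(\sigma_0Z'+B)+N_i,\qquad V_{i+1}\overset d=2^i(\sigma_0Z'+B')+N_i,
$$
where $N_i$ is independent of the other terms and efficiently samplable.

Given an efficient test $f$, apply Lemma 3 to the test that draws $i$ uniformly from $\{0,\dots,q\}$ and maps $Y$ to $f(\mathrm{round}(2^iY+N_i))$. The differences telescope, and we obtain
$$
|\mathbb Ef(W)-\mathbb Ef(W')|\le2(q+1)n^{-3}=o(1).
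$$

**Third step.** Collecting the Gaussian terms gives $V_{q+1}=\sigma G+E_0$ with $\sigma^2=\sigma_0^2+\sigma_1^2\Gamma$, where $E_0$ is the sum of the remaining spikes. These spikes are independent and centered, so
$$
\mathbb E\|E_0\|_F^2=\Gamma k^2\rho\sum_{j=1}^D(jq)^2(q^{-3}+w_j)=O\Big(\frac{\Gamma k^2\rho}q\Big)=O\Big(\frac{\sigma^2n^2}q\Big).
$$
Rounding adds a matrix of norm at most $n/2=o(\sigma n)$. By Markov's inequality, $W'$ is mostly Gaussian. ∎

## C A Matching Algorithm: Proof of Theorem 2

The main step is to capture the large eigenvalues of a feasible $K_i$ with a few sparse vectors.

**Lemma 4.** *Let $\theta\ge1$ and $\eta\in(0,1)$. Let $K\succeq0$ be an $n\times n$ matrix with $\operatorname{Tr}K\le\theta^2$ and $\|K\|_1\le\theta^3$. In expected polynomial time, one can find $O(\theta^2\eta^{-1}\log n)$ vectors, each with $O(\theta^2\eta^{-2}\log n)$ nonzero entries, such that $x^{\mathsf T}Kx\le2\eta$ for every unit vector $x$ orthogonal to all of them.*

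*Proof.* Let $C$ be a large absolute constant.

*Heavy coordinates.* At most $\theta^2$ rows of $K$ have $\ell_1$ norm greater than $\theta$. Put the corresponding coordinate vectors in the list, and let $K_0$ be $K$ with these rows and columns set to zero. Then $K_0\succeq0$, and each of its rows and columns has $\ell_1$ norm at most $\theta$.

*Sampling entries.* Let $\tau=\eta^2/(C\theta\log n)$ and $p_{ij}=\min(1,|(K_0)_{ij}|/\tau)$. Independently for each pair $(i,j)$, let $A_{ij}=(K_0)_{ij}/p_{ij}$ with probability $p_{ij}$, and let $A_{ij}=0$ otherwise.

The entries of $A-K_0$ are centered, are bounded by $\tau$, and have variance at most $\tau|(K_0)_{ij}|$. We apply (T4) with $R=\tau$ and $V=\tau\theta$, and Markov's inequality with $\mathbb E\|A-K_0\|_F^2\le\tau\theta^3$. We also apply a Chernoff bound to each column. With probability at least $0.9$,
$$
\|A-K_0\|_{\rm op}\le\eta,\qquad\|A-K_0\|_F^2\le\eta^2\theta^2,\qquad\max_i\|Ae_i\|_0\le2\theta/\tau. \tag{10}
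$$

*Sampling columns.* Assume (10), and set $b_i=(AA^{\mathsf T}+\eta^2I)^{-1/2}Ae_i$, so that $\sum_ib_ib_i^{\mathsf T}\preceq I$.

At most $\theta^2/\eta$ eigenvalues of $K_0$ exceed $\eta$, and the squares of the others sum to at most $\eta\theta^2$. Hence $A$ is within squared Frobenius distance $2\eta\theta^2+2\eta^2\theta^2$ of a matrix of rank at most $\theta^2/\eta$. In terms of the singular values $s_j$ of $A$,
$$
\sum_i\|b_i\|^2=\sum_j\frac{s_j^2}{s_j^2+\eta^2}\le\frac{\theta^2}\eta+\frac{2\eta\theta^2+2\eta^2\theta^2}{\eta^2}\le\frac{5\theta^2}\eta .
$$

Include each $i$ in a set $J$ independently with probability $p_i=\min(1,C\|b_i\|^2\log n)$. Apply Markov's inequality to $|J|$, and apply (T4) with $R=V=1/(C\log n)$. With probability at least $0.9$, we have $|J|=O(\theta^2\eta^{-1}\log n)$ and
$$
\Big\|\sum_{i\in J}\frac{b_ib_i^{\mathsf T}}{p_i}-\sum_ib_ib_i^{\mathsf T}\Big\|_{\rm op}\le\frac12 . \tag{11}
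$$
Add the columns $Ae_i$, $i\in J$, to the list.

*Conclusion.* Let $x$ be a unit vector orthogonal to the list, and put $y=(AA^{\mathsf T}+\eta^2I)^{1/2}x$. Then $\langle y,b_i\rangle=\langle x,Ae_i\rangle$, which vanishes for $i\in J$. By (11),
$$
\|A^{\mathsf T}x\|^2=\sum_i\langle y,b_i\rangle^2\le\tfrac12\|y\|^2=\tfrac12\big(\|A^{\mathsf T}x\|^2+\eta^2\big),
$$
so $\|A^{\mathsf T}x\|\le\eta$. Since $x$ vanishes on the heavy coordinates,
$$
x^{\mathsf T}Kx=x^{\mathsf T}K_0x\le\|A^{\mathsf T}x\|+\|A-K_0\|_{\rm op}\le2\eta .
$$
The events used above can be checked in polynomial time, so we repeat the sampling until they hold. ∎

*Proof of Theorem 2.* We may assume that $\|W\|_F=1$.

**The relaxation.** Consider a network of size at most $s$ and path norm at most $\kappa$. Write it as $\sum_l\lambda_lu_lv_l^{\mathsf T}$ with unit vectors $u_l,v_l$, whose supports have sizes $a_l,b_l$. Then $\sum_l\lambda_l^2\le\kappa^2$ and $\sum_l(a_l+b_l)\le s$.

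Let $S$ be the sum of the narrow units. Each of them satisfies $a_lb_l\le\theta(a_l+b_l)$. By the Cauchy–Schwarz inequality,
$$
\|S\|_1\le\sum_{l\text{ narrow}}|\lambda_l|\sqrt{a_lb_l}\le\kappa\sqrt{\theta s}.
$$

There are at most $s/\theta$ broad units. Let $L$ be their sum. For the first block matrix in (6), take the sum over broad units of $zz^{\mathsf T}$ with $z=(u_l,\lambda_lv_l)$. For the second, use $z=(\lambda_lu_l,v_l)$. Since $\|u_lu_l^{\mathsf T}\|_1\le a_l$ and $\|v_lv_l^{\mathsf T}\|_1\le b_l$, all the constraints hold.

The value of (6) is therefore at most $\mathrm{OPT}_{s,\kappa}(W)$. The feasible set is bounded and contains an explicit ball of inverse-polynomial radius. So the ellipsoid method finds a feasible point with
$$
\|W-S-L\|_F\le\mathrm{OPT}_{s,\kappa}(W)+\varepsilon/4 .
$$
From now on, $S,L,K_i,H_i$ refer to this point. Factoring the first block matrix gives
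$$
K_1=UU^{\mathsf T},\qquad L=UV^{\mathsf T},\qquad\|V\|_F^2=\operatorname{Tr}H_1\le\kappa^2. \tag{12}
$$

**The sparse part.** Suppose that a vector has $\ell_1$ norm at most $\Lambda$. Deleting its entries of magnitude below $\varepsilon^2/(16\Lambda)$ changes it by at most $\varepsilon/4$ in $\ell_2$ norm, and leaves at most $16\Lambda^2/\varepsilon^2$ entries.

Applied to $S$, this gives a matrix $\hat S$ with at most $16\kappa^2\theta s/\varepsilon^2$ nonzero entries and $\|S-\hat S\|_F\le\varepsilon/4$. Each entry is realized by one path through the network, at the cost of one weight per layer.

**Two layers.** Take $\theta=\sqrt n$. By (12), $\|L\|_*\le\|U\|_F\|V\|_F\le\kappa\sqrt{s/\theta}$. Truncating the singular values in the same way gives a matrix $\hat L$ of rank at most $16\kappa^2s/(\theta\varepsilon^2)$ with $\|L-\hat L\|_F\le\varepsilon/4$. The network $\hat W=\hat S+\hat L$ satisfies (3), and its size is at most
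$$
\frac{32\kappa^2s}{\varepsilon^2}\Big(\theta+\frac n\theta\Big)=\frac{64\kappa^2}{\varepsilon^2}\,s\sqrt n .
$$

**Three layers.** Take $\theta=s^{1/3}$ and $\eta=\varepsilon^2/(32\kappa^2)$. Both $K_1$ and $K_2$ satisfy the hypotheses of Lemma 4. Let $Y_i$ be the matrix whose columns are the vectors obtained from $K_i$, and let $\Pi_i=Y_iY_i^+$ be the orthogonal projection onto their span. By (12) and Lemma 4,
$$
\|(I-\Pi_1)L\|_F\le\|(I-\Pi_1)U\|_{\rm op}\|V\|_F\le\kappa\sqrt{2\eta}=\varepsilon/4 .
$$
The second block matrix gives $\|L(I-\Pi_2)\|_F\le\varepsilon/4$ in the same way. Hence $\|L-\Pi_1L\Pi_2\|_F\le\varepsilon/2$, and the network
$$
\hat W=\hat S+Y_1\big(Y_1^+L\,(Y_2^+)^{\mathsf T}\big)Y_2^{\mathsf T}
$$
satisfies (3).

The outer factors have $O(\theta^4\eta^{-3}\log^2n)$ nonzero entries. The middle factor has $O(\theta^4\eta^{-2}\log^2n)$ entries, and $\hat S$ has $O(\theta^4\eta^{-1})$ nonzero entries. The total is $O\big(s^{4/3}(\kappa/\varepsilon)^6\log^2n\big)$. ∎
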